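# The Critical Lookback of Uniformly Positive Encoders in Time Series Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders for time series usually condition on a window of past values. Recent PAC-Bayesian guarantees for sequential Variational Autoencoders (VAEs) cover first-order encoders whose transition probabilities are bounded below. We determine how far such guarantees extend to a lookback of $L$ latent states. The best constant in the existing bound is exponential in $L$, and we identify it up to a polynomial factor. We then find the exact exponential growth rate of the number of trajectories needed to generalise, for every finite latent space, every lower bound on the transitions and every exponential scale of the trajectory length. Above this threshold the worst-case generalisation gap vanishes. Below it, on a large enough observation alphabet, the gap tends to its maximal value and no learning rule succeeds. For two latent states, long trajectories and a ratio $\kappa\ge4$ between the extreme transition probabilities, the threshold is $\kappa^{L/2+o(L)}$ trajectories.

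## 1 Introduction

The lookback is among the first choices made in designing a time series model. A long window captures seasonality and slow regimes, but it also gives the model room to memorise its training set. In a VAE the latent states are sampled, and one may hope that the sampling noise prevents memorisation.

Hashimoto-Cullen, Agoua, Guedj and Le Corff (2026) give a result in this direction. When the encoder is a first-order Markov chain with transitions between $\underline\sigma$ and $\overline\sigma$, their PAC-Bayesian bound has a stability constant $\kappa=\overline\sigma/\underline\sigma$ that is free of the trajectory length $T$. They illustrate it with a discrete encoder that has uniformly positive transitions and a lookback $L$. Such an encoder is a chain of order $L$, so the question arises of what positivity guarantees as $L$ grows.

There are two natural guesses for the number of trajectories required. One is the number $B^L$ of windows over $B$ latent states. The other is the number of messages that a noisy window carries reliably, given by Shannon capacity. Both are wrong in general. With two states and transition probabilities at least $0.1$, they give $2^L$ and about $1.44^L$, whereas the answer for long trajectories is $3^L$. An encoder can wait for an exponentially rare stretch of low noise, use it to look up one stored bit, and then keep that bit for an exponentially long time.

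**Our contributions are the following.**

- We show that the best stability constant in the bound of Hashimoto-Cullen et al. is $\beta^{-L}$ up to polynomial factors, where $\beta=1-(\sqrt{\overline\sigma}-\sqrt{\underline\sigma})^2$.
- We prove matching upper and lower bounds on the exponent of the sample size needed for generalisation. The lower bound holds for every proof technique and every learning rule. The threshold grows at least linearly with $T$, on the exponential scale, until $T$ reaches $\beta^{-L}$. We also find the threshold for kernels shared across time.

**Outline.** Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the longer proofs.

## 2 Background and Related Works

Write $[m]=\{1,\dots,m\}$ and $z_{s:k}=(z_s,\dots,z_k)$. Logarithms are natural, and $\mathrm{kl}(a\|b)$ is the Kullback–Leibler divergence between Bernoulli laws of means $a$ and $b$.

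**Encoders with a lookback.** Observations lie in $\{0,\dots,A-1\}$ and latent states in $[B]$, with $B\ge2$. An encoder with lookback $L$ is a conditional law

$$q(z_{1:T}\mid x)=\prod_{k=1}^T q_k(z_k\mid z_{k-L:k-1},x),$$

where $z_k$ is a fixed symbol for $k\le0$. Reversing time gives the backward factorisation and changes none of our results. The decoder is fixed and enters through a loss $\ell(z,x)=T^{-1}\sum_k\ell_k(z_k,x)$ with $0\le\ell_k\le1$. Given independent trajectories $X^1,\dots,X^n$ of law $\mathcal D$, set

$$\mathcal R(q)=\mathbb E_{X\sim\mathcal D}\,\mathbb E_{q(\cdot\mid X)}\ell(z,X),\qquad \widehat{\mathcal R}_n(q)=\frac1n\sum_{i=1}^n\mathbb E_{q(\cdot\mid X^i)}\ell(z,X^i).$$

**PAC-Bayes bounds.** Reconstruction guarantees for static VAEs are due to Chérief-Abdellatif et al. (2022) and Mbacke et al. (2023). Proposition 1 of Hashimoto-Cullen et al. (2026) states the following. Fix a prior $\pi$, $\lambda>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every encoder satisfies

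$$\frac1n\sum_{i=1}^n\mathbb E_{X\sim\mathcal D}\,\mathbb E_{q(\cdot\mid X^i)}\ell(z,X)-\widehat{\mathcal R}_n(q)\le\Gamma(q),\tag{1}$$

where

$$\Gamma(q)=\frac1\lambda\sum_{i=1}^n\mathrm{KL}\big(q(\cdot\mid X^i)\,\|\,\pi\big)+\frac{\lambda}{8n}+\frac{\log(1/\eta)}\lambda .$$

Their Proposition 3 adds a stability estimate for additive functionals, in the line of Chagneux et al. (2024). For $L=1$, under assumptions H1–H2 below, it gives on the same event

$$\mathcal R(q)-\widehat{\mathcal R}_n(q)\le\Gamma(q)+\frac{2S}{nT}\sum_{i=1}^n\sum_{s=1}^T\mathbb E_{X\sim\mathcal D}|X_s-X^i_s|\tag{2}$$

with $S=\kappa$. Applying their argument to blocks of $L$ states gives $S=L\kappa^L$ for general $L$.

**Noise and memory in sequential models.** That positive noise forces forgetting goes back to Rabin (1963); see Maass and Sontag (1999) for analogue networks. Fathollah Pour and Ashtiani (2023) show that noise makes the sample complexity of recurrent networks logarithmic in $T$, with a bound linear in the number of weights. Balle and Mohri (2018) bound the complexity of weighted automata, and Kavian et al. (2026) study the effect of mixing in the data rather than in the model. For our class, counting parameters over the Doeblin forgetting time gives the sufficient sample size $B^{L+o(L)}\min\{T,(B\underline\sigma)^{-L}\}$. This is $10^L$ in the example above, and its exponent is never sharp. We know of no earlier matching bounds.

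**Tools from information theory.** The proofs borrow several ideas.

- The exponent $\log(1/\beta)$ is that of sending one bit with feedback (Berlekamp, 1964). We derive it by the simulation argument of Kairouz et al. (2015).
- The rank estimate in our upper bound is that of the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021).
- Our construction uses greedy codes (Feinstein, 1954) at rates above capacity (Arimoto, 1973; Dueck and Körner, 1979), and hashes of a transcript (Schulman, 1992).
- Majority rules as a source of long memory appear in Bramson and Kalikow (1993). Waiting for rare events with a finite memory appears in Hellman and Cover (1970).

We prove the forms of these tools that we need. What is new is the threshold, together with the reduction and the construction that establish it.

## 3 Generalisation Thresholds for Encoders with a Lookback

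Fix $B\ge2$ and $\underline\sigma\in(0,1/B)$. Let $\mathcal Q$ be the set of encoders with lookback $L$ that satisfy two assumptions.

**H1** Every transition probability is at least $\underline\sigma$, and hence at most $\overline\sigma=1-(B-1)\underline\sigma$.

**H2** The kernel $q_k$ depends on $x$ only through $x_k$.

H1 is the strong-mixing assumption of Hashimoto-Cullen et al., imposed given the whole window. H2 implies their regularity assumption with constant $2$ and distance $|x_k-x_k'|$, the local distance used in both of their Gaussian examples. Define

$$\kappa=\overline\sigma/\underline\sigma,\qquad \theta=\overline\sigma-\underline\sigma,\qquad \beta=2\sqrt{\underline\sigma\,\overline\sigma}+(B-2)\underline\sigma,\qquad \tau=\sqrt{2\kappa}\,L^{3/2}\beta^{-L}.$$

In their notation $\kappa=1/(1-\rho)$. We first determine the constant in (2).

**Proposition 1.** *With probability at least $1-\eta$, inequality (2) holds for all $q\in\mathcal Q$ with $S=\tau$. Conversely, let $L$ be large and $S\le\theta\beta^{-L}/(512L)$. Then there are $T,n,\lambda,\pi,\ell$ and a law $\mathcal D$ on $\{0,1\}^T$ such that, with $\eta=1/2$, every sample admits some $q\in\mathcal Q$ violating (2).*

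*Proof.* See Appendix A.1. ∎

Since $1/\beta<\sqrt\kappa$, the block constant $\kappa^L$ can be improved by more than a square root, but it remains exponential. This concerns one particular inequality. To see what any inequality could achieve, consider the worst-case gap

$$\mathfrak G=\sup_{\mathcal D,\ell}\ \mathbb E\sup_{q\in\mathcal Q}\big(\mathcal R(q)-\widehat{\mathcal R}_n(q)\big).$$

Under H1, the law of $z_k$ is the constant vector $\underline\sigma$ plus $\theta$ times a probability vector. The constant part contributes zero in expectation, so $\mathfrak G\le\theta$.

**The critical exponent.** From now on $L\to\infty$, and $n,T,A$ depend on $L$ with

$$\frac{\log n}L\to\nu\in[0,\infty),\qquad \frac{\log T}L\to t\in(0,\infty].$$

Set

$$\bar t=\min\{t,\log(1/\beta)\},\qquad \delta_t=\min\{\delta\ge0:\mathrm{kl}(\delta\,\|\,1-\overline\sigma)\le\bar t\},$$

and

$$\mathsf E(t)=\bar t+\log(B\overline\sigma)-\delta_t\log\kappa.\tag{3}$$

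**Proposition 2.** *If $\nu>\mathsf E(t)$ and $\log A=o(\sqrt L)$, then $\mathfrak G\to0$.*

*Proof.* See Appendix A.2. ∎

The proof shows that every encoder in $\mathcal Q$ is close to a mixture of deterministic programs with exponentially fewer than $B^L$ states. The next result shows that the exponent cannot be lowered. Two of the latent states are named $+$ and $-$.

**Proposition 3.** *Let $\nu<\mathsf E(t)$. There is a constant $A_0=A_0(B,\underline\sigma,t,\nu)$ with the following property. For $A\ge A_0$ there are sets $\mathcal X$ of trajectories, with $|\mathcal X|/n\to\infty$, such that every $\mathcal M\subset\mathcal X$ admits an encoder $q\in\mathcal Q$ with*

$$\frac1T\sum_{k=1}^Tq(z_k=+\mid x)\ge\overline\sigma-o(1)\quad\text{for }x\in\mathcal M,$$

$$\frac1T\sum_{k=1}^Tq(z_k=-\mid x)\ge\overline\sigma-o(1)\quad\text{for }x\in\mathcal X\setminus\mathcal M.$$

*The error terms are uniform in $\mathcal M$ and $x$.*

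*Proof.* See Appendix A.3. ∎

Together these give our main result.

**Corollary 4.** *Let $A\to\infty$ with $\log A=o(\sqrt L)$.*

1. *If $\nu>\mathsf E(t)$, then $\mathfrak G\to0$, and empirical risk minimisation over $\mathcal Q$ has vanishing expected excess risk.*
2. *If $\nu<\mathsf E(t)$, then $\mathfrak G\to\theta$. Moreover, there is a loss for which every learning rule with values in $\mathcal Q$ has worst-case expected excess risk at least $\theta/2-o(1)$.*

*Proof.* The expected excess risk of an empirical risk minimiser is at most $\mathfrak G$, so the first part is Proposition 2.

For the second part, let $\mathcal D$ be uniform on $\mathcal X$, let $\ell_k=\mathbf 1\{z_k\ne+\}$, and let $\mathcal M$ be the sample. The empirical risk is $1-\overline\sigma+o(1)$. Since $n/|\mathcal X|\to0$, the risk is $1-\underline\sigma-o(1)$. Hence $\mathfrak G\to\theta$.

Next give the elements of $\mathcal X$ independent uniform labels in $\{+,-\}$, and overwrite the last observation of each by a code for its label. Let $\ell_k$ indicate that $z_k$ differs from this label. By Proposition 3, some encoder has risk $1-\overline\sigma+o(1)$. On an unseen trajectory, the states $z_{1:T-1}$ of a learned encoder are independent of the label. Each therefore equals the label with probability at most $(\overline\sigma+\underline\sigma)/2$. Averaging over the labels proves the claim. ∎

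*Dependence on the trajectory length.* Let $W_u$ be the law on $[B]$ that gives mass $\overline\sigma$ to $u$ and $\underline\sigma$ to every other state. As $t\downarrow0$, $\mathsf E(t)$ tends to the capacity of the channel $u\mapsto W_u$. On the exponential scale, the threshold then behaves as follows.

- It grows faster than $T$ while $T<\min\{\overline\sigma^{-L},\beta^{-L}\}$.
- It equals $T(B\overline\sigma)^L$ when $\overline\sigma^{-L}\le T\le\beta^{-L}$.
- It is independent of $T$ once $T\ge\beta^{-L}$.

The middle regime exists exactly when $\overline\sigma\ge\beta$, which for $B=2$ means $\kappa\ge4$. In that case $\mathsf E(\infty)=\frac12\log\kappa$, and the critical lookback for $n$ long trajectories is

$$L\sim\frac{2\log n}{\log\kappa}.$$

Formula (3) inverts the strong converse exponent of Arimoto (1973) and Dueck and Körner (1979). The threshold is thus the number of messages that $L$ uses of the channel can carry with success probability $1/\min\{T,\beta^{-L}\}$. The proofs do not use this interpretation.

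**Shared kernels.** Amortised encoders often use a single kernel at all times. Let $\mathfrak G_{\rm sh}$ be the worst-case gap over encoders of $\mathcal Q$ for which $q_k$ does not depend on $k$.

**Proposition 5.** *Let $A=L^2$. Then $\mathfrak G_{\rm sh}\to0$ if $\nu>\min\{\mathsf E(t),\log B\}$, and $\mathfrak G_{\rm sh}\to\theta$ if $\nu<\min\{\mathsf E(t),\log B\}$.*

*Proof.* See Appendix A.4. ∎

So when $\overline\sigma\ge\beta$ and trajectories are long, the noise saves nothing on the exponential scale over counting the $B^L$ windows.

**Application to reference-based discrete encoders.** The encoder proposed by Hashimoto-Cullen et al. picks one of $B$ reference series by a softmax of two distances. One of them, with weight $\gamma$, compares each reference with the output of a forecaster. Predict one step at a time, take distinct constant references, and keep only this distance, chosen to be the $0$–$1$ distance. The kernel is then $W_u$ with $\kappa=e^\gamma$, where $u$ is the forecast reference.

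All kernels in our constructions have this form. Suppose the forecaster is fitted to the sample and may be any function of the window, the time and the current observation. Then for $B=2$ and $\gamma\ge\log4$ the critical lookback is $2\gamma^{-1}\log n$. A forecaster fixed before the sample is drawn is not affected.

## 4 Conclusion

Uniform positivity yields generalisation guarantees free of the trajectory length when the lookback is below $(\log n)/\mathsf E(\infty)$. Beyond that point it gives no nontrivial worst-case guarantee. The first-order bound of Hashimoto-Cullen et al. is not contradicted, but its extension to lookback $L$ must pay a factor $\beta^{-L}$ up to polynomial terms.

The threshold is a worst case over data laws, and our hard laws are highly structured. The alphabet size $A_0$ depends on the distance to the threshold. We have not determined the exponent for binary observations, for observations independent across time, or for Lipschitz kernels on a continuous observation space.

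## References

- S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.
- B. Balle and M. Mohri. Generalization bounds for learning weighted automata. *Theoret. Comput. Sci.*, 2018.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel J. Math.*, 1993.
- M. Chagneux, É. Gassiat, P. Gloaguen and S. Le Corff. Additive smoothing error in backward variational inference for general state-space models. *JMLR*, 2024.
- B.-E. Chérief-Abdellatif, Y. Shi, A. Doucet and B. Guedj. On PAC-Bayesian reconstruction guarantees for VAEs. *AISTATS*, 2022.
- G. Dueck and J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory*, 1979.
- A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.
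- A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inf. Theory*, 1954.
- C. Hashimoto-Cullen, G. Agoua, B. Guedj and S. Le Corff. PAC-Bayesian reconstruction guarantees for time series variational autoencoders. arXiv preprint, September 2026.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- M. Kavian, A. Zaidi and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 1999.
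- S. D. Mbacke, F. Clerc and P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.
- M. Rabin. Probabilistic automata. *Information and Control*, 1963.
- L. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.

**Broader Impact Statement.** These results are theoretical. They caution against treating sampling noise in an encoder as protection against memorisation.

## A Proofs of Theoretical Results

The *score* $\chi$ of a word is its number of $+$ symbols minus its number of $-$ symbols. An encoder *aims at* $u$ when it samples from $W_u$. For a word $u$, $W_u$ denotes the product law. Direct computation gives

$$\frac{W_+}{W_-}=\kappa^{\chi},\qquad \mathbb E_{W_-}\kappa^{\chi/2}=\mathbb E_{W_+}\kappa^{-\chi/2}=\sum_z\sqrt{W_+(z)W_-(z)}=\beta.\tag{4}$$

We begin with the forgetting rate, for a fixed input.

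**Lemma 6.** *Let $(q_k)$ be kernels with lookback $L$ satisfying H1, and put $\omega=L/\tau=\beta^L/\sqrt{2\kappa L}$.*

*(a) Over any $L$ steps, the chain of windows contracts total variation by the factor $1-\omega$.*

*(b) Let $(q_k')$ also satisfy H1, with $\|q_s(\cdot\mid y)-q_s'(\cdot\mid y)\|_1\le\Delta_s$ for all windows $y$. Then for $0\le f_k\le1$,*

$$\sum_k|\mathbb E_qf_k(z_k)-\mathbb E_{q'}f_k(z_k)|\le\tau\sum_s\Delta_s .$$

*Proof.* Any two laws allowed by H1 can be written $\sum_u\mu(u)W_u$ and $\sum_u\mu'(u)W_u$ for probability vectors $\mu,\mu'$. A single Markov kernel maps $W_+$ to the first and $W_-$ to the second. Indeed, draw $(u,u')\sim\mu\otimes\mu'$. If $u=u'$, output a fresh sample of $W_u$. Otherwise apply to the input a permutation sending $+$ to $u$ and $-$ to $u'$.

Let $P,P'$ be the laws of the next $L$ symbols from two starting windows. Apply the construction at each step, to the two conditional laws given the symbols output so far. This gives one kernel mapping $W_+^{\otimes L}$ to $P$ and $W_-^{\otimes L}$ to $P'$. By (4),

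$$1-\|P-P'\|_{\rm TV}\ge\sum_y\min\{W_+^{\otimes L}(y),W_-^{\otimes L}(y)\}=\beta^L\,\mathbb E\,\kappa^{-|\chi(Y)|/2},$$

where $Y$ has independent letters of law $\sqrt{W_+W_-}/\beta$. Given the positions of its $\pm$ letters, $\chi(Y)$ is a simple symmetric random walk of at most $L$ steps. The bound $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ then gives $\mathbb P(|\chi(Y)|\le1)\ge1/\sqrt{2L}$. This proves (a).

For (b), replace the kernels one at a time. By (a), the replacement at time $s$ changes the $k$-th expectation by at most $\Delta_s(1-\omega)^{\lfloor(k-s)/L\rfloor}$ for $k\ge s$. These terms sum to at most $\tau\Delta_s$. ∎

### A.1 Proof of Proposition 1

Apply Lemma 6(b) to the inputs $X$ and $X^i$, with $f_k=\ell_k(\cdot,X)$ and $\Delta_s=2|X_s-X_s^i|$. Dividing by $T$, averaging over $X$ and $i$, and adding (1) gives (2) with $S=\tau$.

For the converse, take

$$n=\lceil64/\theta^2\rceil,\qquad \lambda=\sqrt n,\qquad T=\lfloor\beta^{-L}/8\rfloor,\qquad \ell_k=\mathbf 1\{z_k\neq+\}.$$

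For large $L$ we have $T\ge\beta^{-L}/16$ and $(2n+1)L\le T/4$. Let $\mathcal D$ be uniform on the indicator sequences of the intervals $(jL,(j+1)L]$, for $j\in[2n]$.

The prior $\pi$ aims at $+$ for $L$ steps. Afterwards it aims at $+$ if its window has positive score, and at $-$ otherwise. Given the sample, let $q$ follow the same rule with one exception: it aims at $-$ when $x_k=1$ and $k$ lies in the interval of an unsampled trajectory. On every sampled trajectory $q$ equals $\pi$, so $\Gamma(q)<1/\sqrt n\le\theta/8$.

By (4) and a union bound, after $L$ steps aimed at one sign the majority rule keeps that aim until time $T$, except with probability at most $T\beta^L\le1/8$. The expected fraction of steps aimed at $+$ is therefore at least $7/8$ on sampled trajectories. On the others it is at most $1/4+1/8$. These others have mass at least $1/2$, so $\mathcal R(q)-\widehat{\mathcal R}_n(q)\ge\theta/4$.

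The last term of (2) is at most $4SL/T\le\theta/8$. Hence (2) fails. ∎

### A.2 Proof of Proposition 2

Put $R=\mathsf E(t)-\bar t$. Since $\delta_t\le1-\overline\sigma$, $R$ is at least the divergence of $W_+$ from the uniform law, so $R>0$. Choose $\varepsilon>0$ with $\mathsf E(t)+2\varepsilon<\nu$. It suffices to bound, uniformly in $k$, the gap of the functions $F_q(x)=\mathbb E_{q(\cdot\mid x)}\ell_k(z_k,x)$.

**Step 1: a moment bound.** For $s>0$, the convex function $\mu\mapsto\sum_z\mu(z)(B\mu(z))^s$ is maximised under H1 at the laws $W_u$. Its maximum is $e^{\psi(s)}$, where

$$\psi(s)=s\log(B\overline\sigma)+\log\big(\overline\sigma+(1-\overline\sigma)\kappa^{-s}\big).$$

The uniform law is allowed, so $\psi(s)\ge0$. We claim that some $s>0$ satisfies

$$\psi(s)\le s(R+\varepsilon)-\bar t.\tag{5}$$

If $\delta_t=0$, then $\psi(s)\le sR$ and $s=\bar t/\varepsilon$ works. Otherwise $0<\delta_t<1-\overline\sigma$, and we define $s>0$ by

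$$\frac{(1-\overline\sigma)\kappa^{-s}}{\overline\sigma}=\frac{\delta_t}{1-\delta_t}.$$

Then $\overline\sigma+(1-\overline\sigma)\kappa^{-s}=\overline\sigma/(1-\delta_t)$ and

$$\bar t=\mathrm{kl}(\delta_t\|1-\overline\sigma)=\log\frac{1-\delta_t}{\overline\sigma}-s\delta_t\log\kappa .$$

Hence $\psi(s)=sR-\bar t$, which proves (5). Fix this $s$.

**Step 2: truncation in time.** Let $m=\min\{T,L\lceil\tau\rceil\}=e^{\bar tL+o(L)}$. If $k>m$, restart the encoder at time $k-m$ from a fixed window. By Lemma 6(a), this changes $F_q$ by at most $(1-\omega)^{\tau}\le e^{-L}$. In either case at most $m$ steps remain up to time $k$.

Cut these steps into blocks of length $b=\lceil\sqrt L\rceil$, completing the last block with uniform symbols. The conditional law $Q_j$ of block $j$ is determined by the preceding $b$ blocks and the observations in block $j$.

**Step 3: describing blocks by ranks.** Let $\xi=(\xi_{j,y})$, for $y\in[B]^b$, be independent standard exponential variables. Generate block $j$ as

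$$Y_j=\arg\min_y\ \xi_{j,y}/Q_j(y).$$

Let $K_j$ be the rank of $\xi_{j,Y_j}$ among the $(\xi_{j,y})_y$, in increasing order. Set $K_j=1$ for $j\le0$.

Condition on the variables $\xi$ of earlier blocks. Then $Y_j\sim Q_j$, so the procedure generates the correct law. The minimum $U$ is standard exponential and independent of $Y_j$. Given $Y_j=y$ and $U=u$, the variables $\xi_{j,y'}-uQ_j(y')$ for $y'\ne y$ are independent standard exponentials. Each $\xi_{j,y'}$ thus falls below $\xi_{j,y}=uQ_j(y)$ with probability at most $1-e^{-uQ_j(y)}$.

It follows that $K_j-1$ is stochastically dominated by a Poisson variable of mean $ur$, where $r=B^bQ_j(y)$. After integrating over $u$, it is dominated by a geometric variable of mean $r$. So its conditional moments satisfy $\mathbb E[K_j^s\mid Y_j=y]\le C_s(1+r^s)$, for a constant $C_s\ge1$.

Applying Step 1 to the $b$ symbols in turn gives $\mathbb E(B^bQ_j(Y_j))^s\le e^{b\psi(s)}$. Therefore

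$$\mathbb E[K_j^s\mid\text{earlier blocks}]\le2C_se^{b\psi(s)}.$$

Let $\Lambda=e^{(R+2\varepsilon)L}$. Since $b^2=L+O(\sqrt L)$, Markov's inequality and (5) give, uniformly in $q$ and $x$,

$$\mathbb P\big(\exists j:\ K_{j-b+1}\cdots K_j>\Lambda\big)\le m\Lambda^{-s}(2C_s)^be^{b^2\psi(s)}\le e^{-s\varepsilon L+o(L)}.\tag{6}$$

**Step 4: counting programs.** Fix $q$ and $\xi$. A rank then determines its block. So $x\mapsto z_k$ is computed by a deterministic program that reads one block of observations per layer and has state $(K_{j-b+1},\dots,K_j)$.

Send this program to an absorbing state, with an arbitrary output, when the product of the ranks in its state exceeds $\Lambda$. Call the resulting map $g_{q,\xi}$. The number of states per layer is at most

$$1+\sum_{K_1,\dots,K_b\le\Lambda}\frac{\Lambda}{K_1\cdots K_b}\le N:=\big\lceil1+\Lambda(1+\log\Lambda)^b\big\rceil=e^{(R+2\varepsilon)L+o(L)}.$$

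Let $\mathcal P$ be the set of maps into $[B]$ computed by all programs with $N$ states per layer that read these blocks. This set depends on neither $q$ nor $\xi$. Since $A^b=e^{o(L)}$,

$$\log|\mathcal P|\le mNA^b\log N+N\log B\le e^{(\mathsf E(t)+2\varepsilon)L+o(L)}.$$

By Step 2 and (6), $F_q(x)=\mathbb E_\xi\,\ell_k(g_{q,\xi}(x),x)+o(1)$ uniformly. The gap of a mixture is at most the largest gap of its components. Hoeffding's maximal inequality for a finite class thus bounds the expected supremum of the gap by

$$o(1)+\sqrt{\frac{\log|\mathcal P|}{2n}}\longrightarrow0 .$$

Averaging over $k$ completes the proof. ∎

### A.3 Proof of Proposition 3

Each trajectory repeatedly asks the encoder to write an address into its window. Hashes carried by the observations let the encoder abandon an attempt once it goes wrong. When an attempt succeeds, the encoder looks up whether the address is marked, and stores the answer by majority. We first build the code in which addresses are written.

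**Lemma 7.** *Let $0<\delta<1-\overline\sigma$. For each multiple $b$ of $B$, there are words $c_1,\dots,c_M\in[B]^b$ and disjoint sets $D_1,\dots,D_M$ of words of score zero, such that $W_{c_v}(D_v)$ has the same value $p\in(0,1)$ for all $v$. As $b\to\infty$,*

$$\frac{\log p}b\to-\mathrm{kl}(\delta\|1-\overline\sigma),\qquad \liminf\frac{\log(Mp)}b\ge\log(B\overline\sigma)-\delta\log\kappa .$$

*Proof.* Let $\alpha$ be the fraction of words with score zero. These include the words of uniform type, so $\alpha\ge(b+1)^{-B}$. Let $d=\lfloor\delta b\rfloor$, and let $V=\binom bd(B-1)^d$ be the size of a Hamming sphere of radius $d$.

Suppose at least $\alpha B^b/2$ words of score zero are unused. Averaging over centres shows that some sphere contains at least $\lceil\alpha V/2\rceil$ of them. Take its centre as the next $c_v$, and exactly that many of these words as $D_v$. Repeat for as long as possible.

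Then $p=\lceil\alpha V/2\rceil\,\overline\sigma^{\,b-d}\underline\sigma^{\,d}$. This lies between $\alpha/2$ and $1$ times $\mathbb P(\mathrm{Bin}(b,1-\overline\sigma)=d)$, which gives the first limit. At the end, at least $\alpha B^b/2$ words have been used. Hence $Mp\ge\frac\alpha2B^b\,\overline\sigma^{\,b-d}\underline\sigma^{\,d}$, which gives the second. ∎

**Step 1: parameters.** Choose $\delta$ slightly above $\delta_t$ and $t_0$ slightly below $\bar t$, so that

$$\mathrm{kl}(\delta\|1-\overline\sigma)<t_0<\bar t,\qquad t_0+\log(B\overline\sigma)-\delta\log\kappa>\nu.$$

By Lemma 7, we can fix $b$ and a code with $p>e^{-t_0b}$ and $Mpe^{t_0b}>e^{\nu b}$. Put $\zeta=\beta^b$, so that $\zeta<e^{-t_0b}<p$. Fix an integer $H$ with

$$\zeta+\kappa^{b/2}/H\le p,\tag{7}$$

and let $A_0=MH+1$. None of these constants depends on $L$. Now set

$$w=\lfloor L/b\rfloor-1,\qquad a=w-\lceil\sqrt w\rceil,\qquad J=\lceil wp^{-a}\rceil,\qquad G=\lfloor(pe^{t_0b})^a\rfloor.$$

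Time is cut into blocks of length $b$. A *frame* is a run of $w$ consecutive blocks. Throughout a block, the lookback contains the frame preceding that block. A block is *decoded* as $v$ if it lies in $D_v$, and as $0$ if it lies in no $D_v$.

A *round* has $2w$ blocks: $a$ address blocks, then $w-a$ commit blocks, then $w$ rest blocks. A *period* consists of three parts:

1. $w$ reset blocks;
2. $G$ slots, each made of $J$ rounds;
3. a read-out stretch $w$ times as long as the first two parts together.

Its length is $T_0=O(L^3e^{t_0L})$. Since $t_0<\bar t$,

$$T_0/T\to0,\qquad T_0\zeta^w\to0.\tag{8}$$

Both the data and the encoder repeat with period $T_0$.

**Step 2: trajectories and encoders.** For $j\in[w]$, put $j^*=\min\{j-1,a\}$. Let $h_j:\{0,\dots,M\}^{j^*}\to[H]$ be hash functions, to be chosen in Step 3.

An *identity* is a pair $i=(g,v)\in[G]\times[M]^a$. Its trajectory $x^i$ is constant on blocks and equals the idle symbol $0$, except in the first half of each round of slot $g$. There, block $j\le w$ carries the symbol

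$$\big(v_j,\ h_j(v_{1:j^*})\big)\in[M]\times[H],$$

where $v_j=1$ for $j>a$. Distinct identities have distinct trajectories, and $A_0$ symbols suffice.

Let $\mathcal M$ be a set of *marked* identities. The encoder aims at $-$ during reset blocks. In every other block it applies the first of the following rules whose condition holds.

- **(R1)** If the preceding frame has positive score, aim at $+$.
- **(R2)** Suppose that this is block $j\le w$ of a round in slot $g$, that the observation is $(u,y)$, and that $y=h_j(\hat v_{1:j^*})$, where $\hat v$ lists the decoded address blocks of the current round. If $j\le a$, aim at the word $c_u$. If $j>a$, aim at $+$ when $(g,\hat v)\in\mathcal M$, and at $-$ otherwise.
- **(R3)** Aim at $-$.

This encoder belongs to $\mathcal Q$. Because of the reset, it suffices to study one period.

**Step 3: positive frames are rare without a mark.** Fix the input $x^i$, with $i=(g,v)$. The *free process* is the encoder with (R1) deleted. Given the hashes, its rounds are independent.

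Consider the free process in which every identity except $i$ is marked, and define

$$\Phi_i(h)=\sum_{\text{frames }F\text{ of a period}}\mathbb E\,\kappa^{\chi(F)/2}.$$

For any marked set omitting $i$, the corresponding sum is at most $\Phi_i(h)$. Indeed, marks affect only commit blocks, these are independent given the address blocks, and aiming at $-$ instead of $+$ lowers the expectation. By Markov's inequality, $\Phi_i(h)$ thus bounds the probability of any positive frame in each such free process.

Draw $h_1,\dots,h_w$ as independent uniform random functions. Call the first half of a round of slot $g$ an *attempt*. A frame that meets no attempt contributes $\zeta^w$, by (4). Because of the rest blocks, any other frame $F$ meets exactly one attempt.

Let $c\in\{0,\dots,a\}$. Consider the event that exactly the first $c$ address blocks of that attempt are decoded correctly before the first error, with $c=a$ meaning no error. We bound the contribution of this event to $\mathbb E_h\mathbb E\,\kappa^{\chi(F)/2}$ by conditioning block after block.

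- The first $c$ blocks are correct with probability $p^c$, and then they have score zero.
- Block $c+1$ contributes a factor at most $\kappa^{b/2}$.
- Blocks of $F$ outside the attempt aim at $-$, and each contributes $\zeta\le p$.
- Let $j>c+1$ be a block of the attempt that lies in $F$. If $c=a$, it aims at $-$ because $i$ is unmarked. If $c<a$, then $\hat v_{1:j^*}\ne v_{1:j^*}$. The function $h_j$ is independent of the earlier blocks of this round, so the hash test passes with probability $1/H$. In both cases the factor is at most $p$, by (7).

At least $w-c-1$ blocks of $F$ are of the last two kinds. The contribution is therefore at most $\kappa^{b/2}p^{w-1}$. There are at most $w$ values of $c$, and at most $2wJ\le4w^2p^{-a}$ frames meet an attempt. Hence

$$\mathbb E_h\Phi_i(h)\le\varepsilon_L:=T_0\zeta^w+4w^3\kappa^{b/2}p^{\,w-a-1}.$$

This tends to zero by (8), since $p<1$ and $w-a\ge\sqrt w$.

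Fix hashes for which the average of $\Phi_i(h)$ over $i$ is at most $\varepsilon_L$. At least half of the identities then satisfy $\Phi_i(h)\le2\varepsilon_L$. Let $\mathcal X$ be the set of their trajectories. It does not depend on $\mathcal M$, and

$$|\mathcal X|\ge GM^a/2\ge(Mpe^{t_0b})^a/4.$$

Since $a\sim L/b$, we obtain $|\mathcal X|/n\to\infty$.

**Step 4: unmarked trajectories.** Let $x^i\in\mathcal X$ with $i\notin\mathcal M$. The encoder can be coupled to agree with the free process until the first positive frame. With probability at least $1-2\varepsilon_L$ there is no such frame, and every read-out block aims at $-$.

**Step 5: marked trajectories.** Let $x^i\in\mathcal X$ with $i=(g,v)\in\mathcal M$. Let $\varsigma$ be the first time at which the address blocks of a round of slot $g$ have been decoded as $v$.

Until $\varsigma$ or the first positive frame, the encoder agrees with the free process whose marked set is $\mathcal M\setminus\{i\}$. In that process the $J$ attempts succeed independently, each with probability $p^a$. Thus

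$$\mathbb P(\varsigma=\infty)\le2\varepsilon_L+(1-p^a)^J\le2\varepsilon_L+e^{-w}.$$

Condition on the past at a finite $\varsigma$. The next $w-a$ blocks aim at $+$, by (R1) or (R2). Compare the encoder with the process that aims at $+$ for the rest of the period. The two agree until some frame ending at or after the last commit block has score at most zero.

In the comparison process, such a frame contains $c\ge w-a$ blocks generated after $\varsigma$. Its other blocks are correctly decoded address blocks, which have score zero. By (4), its score is at most zero with probability at most $\zeta^c$. At most $w$ of these frames have $c<w$. So the total probability of disagreement is at most

$$w\zeta^{w-a}+T_0\zeta^w\longrightarrow0.$$

With probability $1-o(1)$, every read-out block therefore aims at $+$.

By (8), read-out stretches fill a fraction $1-o(1)$ of the $T$ steps. Each symbol equals its aim with conditional probability $\overline\sigma$. Steps 4 and 5 thus give the two claimed inequalities, uniformly in $\mathcal M$ and $x$. ∎

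### A.4 Proof of Proposition 5

If $\nu>\mathsf E(t)$, apply Proposition 2. Suppose instead that $\nu>\log B$. A shared kernel has $AB^L$ rows. Round each row to a $1/(L\tau)$-net, in the $\ell_1$ norm, of the laws allowed by H1. Such a net needs at most $(3L\tau)^B$ points. By Lemma 6(b), rounding changes the expected loss on every trajectory by at most $1/L$. The rounded class has log-cardinality at most $AB^{L+1}\log(3L\tau)=B^{L+o(L)}$. Hoeffding's maximal inequality gives $\mathfrak G_{\rm sh}\to0$.

For the lower bound, run Appendix A.3 with $G=1$. The rules then use time only through the position within a round and an indicator of the reset blocks. Append this information to each observation. The kernel becomes shared, and the alphabet has size $O(L)$, which is at most $L^2$ for large $L$.

Steps 2–5 are unchanged and give $|\mathcal X|\ge M^a/2$. By Lemma 7, taking $b$ large and $\delta$ close to $\delta_t$ makes $b^{-1}\log M$ exceed any number smaller than

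$$\log(B\overline\sigma)-\delta_t\log\kappa+\mathrm{kl}(\delta_t\|1-\overline\sigma).$$

This quantity equals $\log B$ if $\delta_t=0$, and $\mathsf E(t)$ otherwise. Hence $|\mathcal X|/n\to\infty$ whenever $\nu<\min\{\mathsf E(t),\log B\}$. The argument of Corollary 4 then gives $\mathfrak G_{\rm sh}\to\theta$. ∎
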